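# Adaptive contour integration and its applications to counting integer knapsack solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bit complexity of counting exactly the solutions of an equation $\langle a,x\rangle=b$ in $n$ boolean, bounded or unbounded non-negative integer variables. For pairwise distinct positive weights and any fixed $\epsilon>0$, we give a deterministic algorithm that needs $O(b^{1+\epsilon}\min\{n^{1/2},b^{1/3}\})$ bit operations. The best previous general bound known to us is $\tilde O(b\min\{n,b^{1/2}\})$. It comes from Fast Fourier Transform and matches the worst-case size of the table of counts. Our gain is polynomial whenever $n$ is at least a fixed positive power of $b$. If each weight occurs at most $\mu\le b$ times, our bound is $O(b^{1+\epsilon}\min\{(\mu n)^{1/2},\mu^{2/3}b^{1/3}\})$. The algorithm integrates the generating function along a contour adapted to the input, using high precision only on a small part of it.

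**Keywords:** Integer programming, knapsack problem, exact counting, generating functions, bit complexity.

## 1 Introduction

**Motivation.** Generating functions turn the counting of knapsack solutions into polynomial arithmetic. Take positive integer weights $a=(a^{(1)},\dots,a^{(n)})$, and assume for the moment that they are pairwise distinct. The number of boolean solutions of $\langle a,x\rangle=b$ is the coefficient of $t^b$ in

$$f(t)=\prod_{i=1}^n\bigl(1+t^{a^{(i)}}\bigr).$$

Nesterov [15, Theorem 1] computes all coefficients of $f$ by Fast Fourier Transform (FFT) in $O(\|a\|_1\ln\|a\|_1\ln n)$ arithmetic operations, and treats general upper bounds on the variables in the same way. Jin and Wu [11] obtain the first $b+1$ coefficients modulo a prime exceeding $b$ in $\tilde O(n+b)$ field operations, by exponentiating the series $\ln f$.

The number of arithmetic operations is therefore nearly linear. The operands, however, are long: a count can have about $\min\{n,\sqrt b\}$ binary digits. Running the method of [11] for sufficiently many primes gives the exact count in

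$$\tilde O\bigl(b\cdot\min\{n,\sqrt b\}\bigr)\tag{1.1}$$

bit operations. We know of no better general bound. Recent progress on deciding whether a solution exists [5, 10] and on approximate counting [4] does not give the exact count.

No method that writes down the first $b+1$ coefficients can improve (1.1) by more than logarithmic factors. Indeed, let $2\log_2b+2\le n\le\frac12\sqrt b$. Take as weights all powers of two up to $b$, and complete the list by other numbers not exceeding $2n$. Every integer between $b/2$ and $b$ then has at least $2^{n/2}$ representations, so the table contains $\Omega(nb)$ bits.

In this paper we go below the size of this table. The starting point is the expansion

$$\ln f(t)=\sum_{r\ge1}\frac{(-1)^{r-1}}{r}\sum_{i=1}^n t^{ra^{(i)}} .$$

On a circle $|t|=\rho<1$, each inner sum has mean square at most $n$. So although $|f|$ can be close to $2^n$, its logarithm is usually of order about $\sqrt n$. This suggests that the Cauchy integral for one coefficient needs only about $\sqrt n$ digits at most points. We turn this into the following result.

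> *For pairwise distinct weights, arbitrary upper bounds on the variables, and any fixed $\epsilon>0$, the number of solutions of $\langle a,x\rangle=b$ can be computed exactly and deterministically in*
> $$O\bigl(b^{1+\epsilon}\cdot\min\{\sqrt n,\ b^{1/3}\}\bigr)\tag{1.2}$$
> *bit operations.*

For boolean variables and distinct weights, the worst-case exponent falls from $3/2$ to $4/3+\epsilon$ in terms of $b$, and from $3/2$ to $5/4+\epsilon$ in terms of $\|a\|_1$. Theorem 1 also allows each weight to occur up to $\mu\le b$ times. It then replaces the factor $\min\{n,\sqrt{\mu b}\}$ of the FFT approach by $b^\epsilon\min\{\sqrt{\mu n},\mu^{2/3}b^{1/3}\}$.

These bounds concern bit complexity. We do not reduce the number of unit-cost operations in [15], and we do not treat the optimization problem. Because of the factor $b^\epsilon$, we claim no gain when $n=b^{o(1)}$. Our bound also gives no gain when one weight is shared by almost all items. Other methods remain preferable for fixed $n$ [1], and for unbounded variables with $b$ much larger than $\|a\|_1$ [2].

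Several of our tools are borrowed. The logarithmic series is used as in [11]. Numerical contour integration was applied to counting integer points in [9]. Giving each term its own precision is central to Johansson's computation of the partition function [12], which relies on an exact formula unavailable for general weights. We use local expansions on discs that shrink towards the unit circle, as in Moroz [14], and choose the contour by the dyadic stopping-time rule familiar from Carleson's work (see [6]). High-precision evaluation is done by the data structure of Kedlaya and Umans [13]. Our contribution is to combine these tools with a mean-square estimate that bounds the total precision needed along the contour.

**Contents.** In Section 2 we represent the count as an integral over an adaptive contour and estimate the number of pieces of each size. In Section 3 we evaluate this integral and prove the main result, Theorem 1. We then consider counts with a prescribed absolute error (Theorem 2) and blocks of consecutive counts (Theorem 3). The Appendix contains the numerical subroutines and their proofs.

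**Notation.** As in [15], we write

$$B_a^u(b)=\{x\in Z^n:\ 0\le x\le u,\ \langle a,x\rangle=b\},$$

and we call the number $\mathcal N(B_a^u(b))$ of its points the integer volume. We abbreviate $\mathcal N_j=\mathcal N(B_a^u(j))$. Throughout, $b\ge2$ and $n\ge1$. Without loss of generality, $1\le a^{(i)}\le b$ and $u^{(i)}\in\{1,\dots,b\}\cup\{\infty\}$.

Let $\mu_k$ be the number of items of weight $k$, and put

$$\mu=\max_k\mu_k,\qquad \sigma=\Bigl(\sum_k\mu_k^2\Bigr)^{1/2}\le\sqrt{\mu n}.$$

**We always assume that $\mu\le b$.** For distinct weights, $\mu=1$ and $\sigma=\sqrt n$.

Bit operations are counted on a random access machine with logarithmic cost. The symbol $\tilde O$ hides powers of $\ln b$. The number $\epsilon>0$ is fixed but arbitrary, and constants may depend on it. Hence logarithms and products of a bounded number of factors $b^\epsilon$ can be absorbed into one such factor.

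We write $\mathrm i=\sqrt{-1}$ and $\mathbf e(\tau)=\exp(2\pi\mathrm i\tau)$. For a series $\phi(w)=\sum\phi_sw^s$, we put $\|\phi\|=\sum|\phi_s|$. This norm bounds $|\phi|$ on the closed unit disc.

## 2 Integral representation of the volume of knapsack polytopes

The generating function of the volumes is

$$\sum_{j\ge0}\mathcal N_jt^j=\prod_{i=1}^n\frac{1-t^{(u^{(i)}+1)a^{(i)}}}{1-t^{a^{(i)}}},$$

where a numerator equals one if $u^{(i)}=\infty$. Let $\nu_k$ be the number of items with $(u^{(i)}+1)a^{(i)}=k$, and let $m_k=\mu_k-\nu_k$. Factors $1-t^k$ with $k>b$ do not affect the first $b+1$ coefficients. Thus $\mathcal N_0,\dots,\mathcal N_b$ are the first coefficients of

$$F(t)=\prod_{k=1}^b(1-t^k)^{-m_k}=\exp\Bigl(\sum_{j\ge1}\gamma_jt^j\Bigr),\qquad \gamma_j=\frac{c_j}{j},\quad c_j=\sum_{k\mid j,\ k\le b}km_k .$$

Since $n\le\mu b\le b^2$, we have

$$|m_k|\le\sum_{d\mid k}\mu_d\le kb,\qquad \sum_{k\le b}|m_k|\le2n,\qquad |c_j|\le2b^3.\tag{2.1}$$

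For $\ell>0$, define

$$V(\ell)=\min\{\sigma^2,\ \mu^2b/\ell\}.$$

This function is non-increasing, and $V(\ell/2)\le2V(\ell)$.

**Lemma 1** *If $1/b\le h\le1$, then $\sum_{j\ge1}\gamma_j^2e^{-jh}=O(b^\epsilon V(bh))$.*

**Proof:**
Denote $S=\sum_k\mu_k^2e^{-kh}$. Since $\sum_{k\ge1}e^{-kh}\le1/h$, we have $S\le V(bh)$.

Let $\nu_{d,k}$ count the items of weight $d$ that contribute to $\nu_k$. It vanishes unless $d\mid k$, and $\sum_k\nu_{d,k}\le\mu_d$. An integer $k\le b$ has $O(b^\epsilon)$ divisors. By the Cauchy–Schwarz inequality,

$$\sum_{k\le b}\nu_k^2e^{-kh}\le O(b^\epsilon)\sum_d e^{-dh}\sum_k\nu_{d,k}^2\le O(b^\epsilon)\,S .$$

Hence $S':=\sum_{k\le b}m_k^2e^{-kh}=O(b^\epsilon S)$.

Now $\gamma_j=\sum_{kr=j,\,k\le b}m_k/r$, and $kr\ge k+r-1$. The triangle inequality for the weighted Euclidean norm gives

$$\Bigl(\sum_j\gamma_j^2e^{-jh}\Bigr)^{1/2}\le\sum_{r\ge1}\frac1r\Bigl(\sum_{k\le b}m_k^2e^{-krh}\Bigr)^{1/2}\le\sqrt{S'}\sum_{r\ge1}\frac{e^{-(r-1)h/2}}{r}.$$

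The last sum is at most $1+\ln(1+2/h)=O(\ln b)$. □

In the upper half-plane, consider the 1-periodic holomorphic functions

$$g(\tau)=\sum_{j\ge1}\gamma_j\mathbf e(j\tau),\qquad \Phi(\tau)=\exp\bigl(g(\tau)-2\pi\mathrm ib\tau\bigr).$$

Cauchy's formula for the coefficients of $F$ reads

$$\mathcal N_{b-r}=\int_{8\mathrm i}^{1+8\mathrm i}\Phi(\tau)\,\mathbf e(r\tau)\,d\tau,\qquad 0\le r\le b.\tag{2.2}$$

We will lower the path of integration wherever the size of $g$ permits.

Let $\kappa=\lfloor\log_2b\rfloor$. A *cell* of *width* $h\in\{1,\frac12,\dots,2^{-\kappa}\}$ is an interval $I=[sh,(s+1)h]$ with integer $0\le s<1/h$. Its *scale* is $\ell=bh\ge1$. The cells form a binary tree with root $[0,1]$ and fewer than $2b$ nodes. Each cell has a left and a right *neighbor* of the same width, taken modulo one.

With a cell $I$ we associate the box

$$W_I=\{\tau:\ \Re\tau\in I,\ 4h\le\Im\tau\le8h\},$$

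the midpoint $\tau_I$ of its top side, and the discs $D_I(r)=\{\tau:|\tau-\tau_I|\le rh\}$. We have $W_I\subset D_I(5)$, and $\Im\tau\ge h$ on $D_I(7)$. If $I$ has children, the bottom side of $W_I$ consists of the top sides of their boxes. Put

$$g_I(w)=g(\tau_I+6hw).$$

By Lemma 7 in the Appendix, applied with $p=\lceil\log_2b\rceil+1$, we can compute numbers $\eta_I$ with $\bigl|\eta_I-\|g_I\|\bigr|\le1$ for all cells in $O(b^{1+\epsilon})$ bit operations in total. We *reject* $I$ if $\eta_I>2\ell$. Thus

$$I\text{ is rejected}\ \Rightarrow\ \|g_I\|>\ell,\qquad I\text{ is not rejected}\ \Rightarrow\ \|g_I\|\le3\ell.\tag{2.3}$$

**Lemma 2** *The number of rejected cells of scale $\ell$ is $O(b^{1+\epsilon}V(\ell)/\ell^3)$. The root is not rejected. Every rejected cell has scale $O(b^\epsilon H)$, where $H=\min\{n,\sqrt{\mu b}\}$.*

**Proof:**
Let $g_{I,s}$ be the Taylor coefficients of $g_I$, and define

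$$E_I=\frac1{2\pi}\int_0^{2\pi}|g(\tau_I+7he^{\mathrm i\theta})|^2d\theta=\sum_{s\ge0}|g_{I,s}|^2(7/6)^{2s}.$$

Since $\sum_s(6/7)^{2s}<4$, the Cauchy–Schwarz inequality gives

$$\|g_I\|^2\le4E_I\le4\max_{D_I(7)}|g|^2.\tag{2.4}$$

Fix $h$ and $\theta$, and let $M=1/h$. As $I$ runs through the cells of width $h$, the points $\tau_I+7he^{\mathrm i\theta}$ are $\xi+s/M$, $0\le s<M$, for some $\xi$ with $\Im\xi\ge h$. By the discrete Parseval identity,

$$\sum_{s=0}^{M-1}|g(\xi+s/M)|^2=M\sum_{r=1}^{M}\Bigl|\sum_{j\equiv r\ (\mathrm{mod}\ M)}\gamma_j\mathbf e(j\xi)\Bigr|^2\le2M\sum_{j\ge1}\gamma_j^2e^{-jh}.$$

In the last step we applied the Cauchy–Schwarz inequality in each residue class. Here $|\mathbf e(j\xi)|^2\le e^{-4\pi jh}$, and the sum of $e^{-(4\pi-1)jh}$ over one class is less than two.

Averaging over $\theta$ and using Lemma 1, we get $\sum_IE_I=O(b^{1+\epsilon}V(\ell)/\ell)$. By (2.3) and (2.4), a rejected cell has $E_I>\ell^2/4$. This proves the first statement.

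For $\Im\tau\ge1$, (2.1) gives $|g(\tau)|\le2b\sum_kke^{-2\pi k}<b/100$. The root has scale $b$, so by (2.3) and (2.4) it is not rejected.

Finally, suppose that a cell of scale $\ell$ is rejected. The first statement gives $\ell^4=O(b^{2+\epsilon}\mu^2)$. Also, for $\Im\tau\ge1/b$ we have $|g(\tau)|\le\sum_k|m_k|\ln(1+b)=O(n\ln b)$. Hence $\ell=O(n\ln b)$ by (2.3) and (2.4). □

Call a cell *active* if neither it nor any of its ancestors is rejected. For an active cell $I$, let $\Gamma_I$ consist of the following oriented segments of the boundary of $W_I$:

- the left side, directed downwards, if the left neighbor is not active;
- each half of the bottom side, directed to the right, if the corresponding child is not active (both halves if $h=2^{-\kappa}$);
- the right side, directed upwards, if the right neighbor is not active.

The length of $\Gamma_I$ is at most $9h$. So the paths of any one width have total length at most $9$. We call $I$ a *boundary cell* if it is active and $\Gamma_I\ne\emptyset$.

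**Lemma 3** *For $0\le r\le b$,*

$$\mathcal N_{b-r}=\sum_{I\ \mathrm{boundary}}\ \int_{\Gamma_I}\Phi(\tau)\,\mathbf e(r\tau)\,d\tau.\tag{2.5}$$

*The number $K_\ell$ of boundary cells of scale $\ell$ satisfies*

$$K_\ell\,\ell^2=O\bigl(b^{1+\epsilon}\min\{\ell,\ V(\ell)/\ell\}\bigr).\tag{2.6}$$

*Moreover, $K_\ell>0$ only if $\ell=O(b^\epsilon H)$.*

**Proof:**
By Cauchy's theorem, the integral along the top side of $W_I$ equals the integral down its left side, along its bottom side, and up its right side. Add these identities over all active cells.

The top side of each active cell other than the root cancels against half of the bottom side of its parent. The vertical sides between active neighbors cancel as well; at $\Re\tau=0$ and $\Re\tau=1$ this follows from periodicity. In view of (2.2), what remains is (2.5).

Clearly $K_\ell\le b/\ell$. For the smallest width we have $\ell<2$ and $V(\ell)\ge1$, so the remaining statements hold there.

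Let $I$ be a boundary cell of any other width. If it has an inactive child, that child is rejected. Otherwise it has an inactive neighbor. This neighbor lies in a rejected cell $J$ of scale at least $\ell$. Since $I$ is active, it does not lie in $J$. Thus $I$ is one of at most two cells of scale $\ell$ adjacent to $J$ from outside.

It follows that $K_\ell$ is at most twice the number of rejected cells of scales $\ell/2,\ell,2\ell,\dots$ By Lemma 2, the monotonicity of $V$ and the inequality $V(\ell/2)\le2V(\ell)$, this number is $O(b^{1+\epsilon}V(\ell)/\ell^3)$. The last statement also follows from Lemma 2. □

## 3 Computing the volumes

We now show that a cell of scale $\ell$ can be processed in about $\ell^2$ bit operations. For such a cell we use the precision parameter

$$p=\lceil132\,\ell+\log_2b\rceil.$$

Note that $p=O(\ell\ln b)$ and $2^{-p}\le2^{-132}/b$.

**Lemma 4** *Let $I$ be an active cell of scale $\ell$. Then $|\Phi|\le2^{132\ell}$ on $D_I(6)$. After the preprocessing of Lemma 7, we can compute in $O(\ell^2b^\epsilon)$ bit operations a polynomial $Q_I$ of degree $O(p)$, with $O(p)$-bit coefficients, such that*

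$$\Bigl|\Phi(\tau)-Q_I\Bigl(\frac{\tau-\tau_I}{5h}\Bigr)\Bigr|\le2^{-p},\qquad \tau\in D_I(5).\tag{3.1}$$

**Proof:**
On $D_I(6)$ we have $|g|\le3\ell$ by (2.3), and $\Im\tau\le14h$. Therefore $|\Phi|\le e^{(3+28\pi)\ell}\le2^{132\ell}$.

In particular, $\phi(w)=\Phi(\tau_I+5hw)$ is bounded by $2^p$ for $|w|\le7/6$. By Lemma 5, it suffices to compute $\phi$ with error at most $2^{-2p}$ at the $N$-th roots of unity $\omega^s$, where $N=O(p)$.

Lemma 7 gives a polynomial $P$ with $\|g_I-P\|\le2^{-4p}$. Reduce $P(5w/6)$ modulo $w^N-1$ and apply one FFT. This gives all values $g(\tau_I+5h\omega^s)$ with error at most $2\cdot2^{-4p}$. Subtract $2\pi\mathrm ib(\tau_I+5h\omega^s)$ and exponentiate, working with $O(p)$ bits.

Since $|\phi|\le2^p$, an error $\delta\le1$ in the exponent changes the value by at most $2^{p+1}\delta$. So the required accuracy is reached. Apart from the call to Lemma 7, the cost is $\tilde O(p^2)$. □

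The volume $\mathcal N_b$ is computed by the following scheme.

$$\begin{array}{ll}
\mathbf{1.}&\text{Compute the numbers } m_k \text{ and perform the preprocessing of Lemma 7.}\\
\mathbf{2.}&\text{Test all cells, and find the boundary cells and their paths } \Gamma_I.\\
\mathbf{3.}&\text{For each boundary cell, compute } Q_I \text{ and evaluate}\\
&\int_{\Gamma_I}Q_I\bigl((\tau-\tau_I)/(5h)\bigr)\,d\tau \text{ with error at most } 2^{-p}.\\
\mathbf{4.}&\text{Add the results, first within each scale, and round to the nearest integer.}
\end{array}\tag{3.2}$$

**Theorem 1** *Assume that no weight occurs more than $\mu\le b$ times, and let*

$$\Lambda=\min\{\sigma,\ \mu^{2/3}b^{1/3}\}\le\min\{\sqrt{\mu n},\ \mu^{2/3}b^{1/3}\}.$$

*For any upper bounds $u$ and any fixed $\epsilon>0$, scheme (3.2) computes $\mathcal N(B_a^u(b))$ exactly in*

$$O(b^{1+\epsilon}\Lambda)$$

*bit operations. In particular, the bound (1.2) holds for pairwise distinct weights.*

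**Proof:**
By (2.5) and (3.1), the error before rounding is at most

$$\bigl(9(\kappa+1)+2b\bigr)\,2^{-132}/b<\tfrac14.$$

Hence the answer is exact.

Reading the input takes $\tilde O(n)$ operations. This is within the bound, since $n\le\sqrt b\,\sigma$ and $n\le\mu b\le b\,\mu^{2/3}b^{1/3}$. The rest of Steps 1 and 2 takes $O(b^{1+\epsilon})$ operations.

In Step 3, we evaluate an antiderivative of $Q_I$ at the endpoints of at most four segments. These points lie in the unit disc of the local variable, so Horner's rule with $O(p)$ bits is accurate enough. By Lemma 4 and (2.6), all cells of scale $\ell$, including the summation of their integrals, cost

$$O(K_\ell\,\ell^2b^\epsilon)=O\Bigl(b^{1+\epsilon}\min\Bigl\{\ell,\ \frac{\sigma^2}{\ell},\ \frac{\mu^2b}{\ell^2}\Bigr\}\Bigr).\tag{3.3}$$

The minimum of the first two terms is at most $\sigma$. The minimum of the first and the third is at most $(\mu^2b)^{1/3}$. There are only $\kappa+1$ scales, and the bound follows. □

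The solutions of $\langle a,x\rangle\le b$ are counted by applying Theorem 1 to the instance with an additional unbounded item of weight one.

By (3.3), the large scales are cheap. They also determine the leading digits of the answer, which gives the following trade-off.

**Theorem 2** *Assume that $\mu\le b$, and let $L$ be an integer with $1\le L\le b$. Then $\mathcal N(B_a^u(b))$ can be computed deterministically, with absolute error at most $2^L$, in*

$$O\bigl(b^{1+\epsilon}(1+\sigma^2/L)\bigr)$$

*bit operations.*

**Proof:**
If $L<14\log_2b$, apply Theorem 1 and use $\sigma\le L(1+\sigma^2/L)$.

Otherwise, run (3.2) but omit the boundary cells of scale $\ell\le L/264$. By Lemma 4, their total contribution to (2.5) has modulus at most $9(\kappa+1)2^{L/2}$. This is at most $2^L/4$, because $36(\kappa+1)\le b^7\le2^{L/2}$. The remaining errors add up to less than one.

By (3.3), each retained scale costs $O(b^{1+\epsilon}\sigma^2/L)$. Reading the input is covered by $n\le\sigma^2\le b\sigma^2/L$. □

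**Corollary 1** *For pairwise distinct weights and any fixed $\delta\in(0,1)$, the volume can be computed with absolute error at most $2^{\delta n}$ in $O(b^{1+\epsilon})$ bit operations.* □

Finally, one contour serves for all right-hand sides not exceeding $b$. We use this to compute a block of coefficients.

**Theorem 3** *Assume that $\mu\le b$, and let $1\le q\le b$. The volumes $\mathcal N_{b-q+1},\dots,\mathcal N_b$ can be computed exactly and deterministically in*

$$O\bigl(b^{1+\epsilon}\Lambda+q\,b^\epsilon\min\{n,\sqrt{\mu b}\}\bigr)$$

*bit operations.*

**Proof:**
Compute the polynomials $Q_I$ as in (3.2). For $r\ge0$ we have $|\mathbf e(r\tau)|\le1$ in the upper half-plane. So the error estimate of Theorem 1 still applies when $\Phi$ is replaced by these polynomials in (2.5).

Fix a scale $\ell$ with $K_\ell>0$, and write $\Phi_I(\tau)=Q_I((\tau-\tau_I)/(5h))$. It suffices to compute, with error at most $3\cdot2^{-p}$, the sums

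$$X_r=\sum_{I}\int_{\Gamma_I}\Phi_I(\tau)\,\mathbf e(r\tau)\,d\tau,\qquad 0\le r<q,$$

taken over the boundary cells of this scale.

Let $R$ be the largest power of two not exceeding $\max\{1,q/\ell\}$. Then $R\le1/h$ and $q/R\le2\ell$. Each cell $I$ lies in one interval $[s/R,(s+1)/R]$. On $W_I$, the variable $\xi=R\tau-s$ satisfies $|\xi|\le9$, and

$$\mathbf e(r\tau)=\mathbf e(rs/R)\exp(2\pi\mathrm i\,r\xi/R),\qquad |2\pi r\xi/R|\le36\pi\ell\le p .$$

Keep the first $6p$ terms of the exponential series. The remainder is at most $2(e/6)^{6p}\le2^{1-6p}$. Since $|\Phi_I|\le2^{p+1}$ and the paths have total length at most $9$, we have, with error at most $2^{-p}$,

$$X_r\approx\sum_{j<6p}r^j\,\frac{(2\pi\mathrm i/R)^j}{j!}\sum_{s=0}^{R-1}\mathbf e(rs/R)\,M_{s,j},\qquad M_{s,j}=\sum_{I\subset[s/R,(s+1)/R]}\int_{\Gamma_I}\Phi_I(\tau)\,\xi^j\,d\tau.\tag{3.4}$$

We evaluate this expression in three steps.

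*Moments.* By an exact affine substitution, write $\Phi_I=\sum_l\beta_l\xi^l$. A segment from $\xi_0$ to $\xi_1$ contributes to $M_{s,j}$ the amount

$$\frac1R\sum_l\beta_l\,\frac{\xi_1^{\,l+j+1}-\xi_0^{\,l+j+1}}{l+j+1}.$$

All these amounts, for $j<6p$, are obtained from one convolution of length $O(p)$. The coefficients of the substitution and the endpoints are Gaussian rationals of $O(\ln b)$ bits. Thus all numbers have $\tilde O(p)$ bits over a common denominator, and the moments cost $\tilde O(K_\ell p^2)$.

*Fourier transforms.* The coefficient of $r^j$ in (3.4) depends only on $r\bmod R$. We compute all these coefficients with error at most $2^{-p}b^{-6p}/(6p)$ by $6p$ transforms of length $R$ on $\tilde O(p)$-bit numbers. This costs $\tilde O(Rp^2)$ and changes (3.4) by at most $2^{-p}$.

*Evaluation.* For each residue modulo $R$, it remains to evaluate a polynomial of degree less than $6p$ at no more than $2\ell+1$ integers $r<b$. Scale its coefficients to Gaussian integers. Its values have $\tilde O(p)$ bits, so we obtain them exactly by fast multipoint evaluation modulo a sufficiently large power of two. This again costs $\tilde O(Rp^2)$.

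Since $R\le1+q/\ell$, the additional work at this scale is $\tilde O(K_\ell\ell^2+q\ell)$. It remains to apply (3.3) and the last statement of Lemma 3. □

For $q=b$, Theorem 3 recovers the bit complexity of the FFT approach up to the factor $b^\epsilon$. For distinct weights and $2\log_2b+2\le n\le\frac12\sqrt b$, the example in Section 1 shows that it is optimal up to this factor for every $q\ge b/\sqrt n$.

## 4 Appendix: Efficiency of high-precision evaluation

We use the following classical facts. All bounds in this list are up to logarithmic factors.

- Integer multiplication, reduction modulo a list of primes, and Chinese remaindering take time linear in the size of the data [7].
- Polynomials of degree $N$ can be multiplied, or evaluated at $N$ points, in $N$ ring operations. An affine substitution in such a polynomial, with coefficients of $O(\ln b)$ bits, takes time $N(N+p)$ if the polynomial has $p$-bit coefficients [7].
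- A Fourier transform of length $N$, with inputs bounded by $2^p$, can be computed with error $2^{-p}$ in time $Np$, for $p\ge\log_2N$ [16].
- The number $\pi$, and the exponential of a complex number of modulus at most $2^{O(p)}$ with real part $O(p)$, can be computed with error $2^{-p}$ in time $p$ [3].

### 4.1 Recovering a function from its values

**Lemma 5** *Let $p\ge11$. Let $\phi$ be holomorphic in a neighborhood of the disc $|w|\le7/6$, with $|\phi|\le2^p$ on this disc. Let $N$ be the least power of two with $N\ge10p+30$. Given the values of $\phi$ at the $N$-th roots of unity with error at most $2^{-2p}$, we can compute in $\tilde O(p^2)$ bit operations a polynomial $Q$ of degree less than $N$, with $O(p)$-bit coefficients, such that $\|\phi-Q\|\le2^{-p}$.*

**Proof:**
By Cauchy's estimate, $|\phi_s|\le2^p(6/7)^s$. The polynomial interpolating the exact values has coefficients $\sum_{r\ge0}\phi_{s+rN}$. Since $(6/7)^5<1/2$, its distance from $\phi$ is at most

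$$2\sum_{s\ge N}|\phi_s|\le14\cdot2^p(6/7)^N<2^{-p-2}.$$

The errors in the data change each coefficient by at most $2^{-2p}$. Their total effect is at most $N2^{-2p}\le2^{-p-2}$. An inverse FFT with $O(p)$ bits keeps the total rounding error below $2^{-p-2}$. □

### 4.2 Evaluating a polynomial with short coefficients

The next lemma is an application of the method of Kedlaya and Umans [13], which combines two rounds of Chinese remaindering with lookup tables. Since our coefficients are short, the same tables serve all primes of the outer round. The passage from numerical to integer evaluation follows the same idea as [8]. We include the proof in the form that we need.

**Lemma 6** *Let $A(z)=\sum_{j<T}c_jz^j$ have integer coefficients, with $|c_j|\le2b^3$ and $2\le T=O(b\ln b)$. After a preprocessing of $O(b^{1+\epsilon})$ bit operations, the following holds. For any integer $p$ with $\log_2b\le p=O(b)$, and any $z$ with $|z|\le1$ available to $O(p)$ binary digits, $A(z)$ can be computed with error at most $2^{-p}$ in $O(pb^\epsilon)$ bit operations.*

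**Proof:**
Fix the constant $v=\lceil4/\epsilon\rceil$, and put $d=\lceil T^{1/v}\rceil$. Writing the exponents in base $d$, we get

$$A(z)=U(z,z^d,\dots,z^{d^{v-1}}),$$

where $U$ has the same coefficients as $A$ and degree less than $d$ in each of its $v$ variables.

*Short arguments.* Let $y$ be a vector of Gaussian integers of modulus $b^{O(1)}$. Then $U(y)$ has $O(d\ln b)$ bits. The product of the primes $\lambda\equiv1\pmod4$ up to $x$ is $e^{(1/2+o(1))x}$. So $U(y)$ is determined by its residues modulo such primes $\lambda=O(d\ln b)$.

In the preprocessing, for each of these primes, we find a square root $\iota$ of $-1$ by trial and tabulate $U$ on all of $(Z/\lambda Z)^v$. Substituting for one variable at a time, one table takes $O(d\max\{d,\lambda\}^v)$ field operations. All tables together take $\tilde O(d^{v+2})=\tilde O(bd^2)$ bit operations.

The substitutions $\mathrm i\mapsto\pm\iota$ and two lookups give $\Re U(y)\pm\iota\,\Im U(y)$ modulo $\lambda$. This determines both parts modulo $\lambda$. Hence $U(y)$ is found exactly in $\tilde O(d^2)$ bit operations.

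*Long arguments.* On the unit polydisc, the partial derivatives of $U$ are bounded by $b^{O(1)}$. Take $p'=p+O(\ln b)$. By repeated squaring, find Gaussian integers $\alpha_l$ with $|\alpha_l|\le2^{p'}$ and $|2^{-p'}\alpha_l-z^{d^l}|=O(2^{-p'})$, for $0\le l<v$. For a suitable $p'$, the value $U(2^{-p'}\alpha)$ differs from $A(z)$ by at most $2^{-p-1}$.

The number

$$Y=2^{p'vd}\,U(2^{-p'}\alpha)$$

is a Gaussian integer of $O(dp)$ bits. It is determined by its residues modulo the odd primes $\varrho=O(dp)$, which we find by a sieve.

For each $\varrho$, let $y$ be the vector congruent to $2^{-p'}\alpha$ modulo $\varrho$ with real and imaginary parts in $[0,\varrho)$. Then $Y\equiv2^{p'vd}U(y)\pmod\varrho$. Since $\varrho=b^{O(1)}$, the first part of the proof gives $U(y)$. The reductions of $\alpha$ and the reconstruction of $Y$ take $\tilde O(dp)$ operations.

One evaluation therefore costs $\tilde O(d^3p)$. Finally, $d^3=\tilde O(b^{3\epsilon/4})$. □

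### 4.3 Local expansions of the logarithm

Lemma 6 cannot be applied to $g$ directly, since the numbers $\gamma_j$ have a long common denominator. We apply it to the derivative

$$g'(\tau)=2\pi\mathrm i\sum_{j\ge1}c_j\mathbf e(j\tau)$$

and integrate down the tree of cells.

**Lemma 7** *After a preprocessing of $O(b^{1+\epsilon})$ bit operations, starting from the numbers $m_k$, the following holds. For any cell $I$ of scale $\ell$ and any integer $p$ with*

$$\log_2b\le p\le600(\ell+\log_2b),$$

*we can compute in $O(p^2b^\epsilon)$ bit operations a polynomial $P$ of degree $O(p)$, with $O(p)$-bit coefficients, such that $\|g_I-P\|\le2^{-p}$.*

**Proof:**
Let $T=\lceil Cb\log_2b\rceil$, where the absolute constant $C$ is chosen below. Compute $c_j$ for $j<T$ by a sieve, in $\tilde O(b)$ operations, and perform the preprocessing of Lemma 6 for $A(z)=\sum_{j<T}c_jz^j$.

Let $h$ be the width of $I$, and let $J$ be $I$ or one of its ancestors. On $D_J(7)$ we have $\Im\tau\ge h\ge1/b$. By (2.1), on this disc

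$$\sum_{j\ge1}|c_j\mathbf e(j\tau)|\le4b^4,\qquad \sum_{j\ge T}|c_j\mathbf e(j\tau)|\le4b^4e^{-2\pi Th}.\tag{4.1}$$

Choose $p'=O(p)$ with $p'\ge11$, $p'\ge p+\log_2(4\kappa+8)$ and $2^{p'}\ge48\pi b^4$. By (4.1), $|g_J'(w)|\le2^{p'}$ for $|w|\le7/6$.

Since $\ell\ge1$ and $\log_2b\ge1$, we have $Th\ge C\ell\log_2b\ge\frac C2(\ell+\log_2b)$. So for $C$ large enough, replacing the series by $A$ changes $g_J'$ by at most $2^{-2p'-1}$. By Lemma 6, each value of $g_J'$ required in Lemma 5 can then be computed with error at most $2^{-2p'}$ in $O(pb^\epsilon)$ operations.

Lemma 5 now approximates $g_J'$ within $2^{-p'}$ in the norm $\|\cdot\|$, at cost $O(p^2b^\epsilon)$. Termwise integration does not increase this norm. After rounding, we obtain $g_J(w)-g_J(0)$ within $2^{1-p'}$.

It remains to find $g_I(0)=g(\tau_I)$. At the root, $|\mathbf e(\tau_{[0,1]})|=e^{-16\pi}$. Hence $O(p)$ terms of the series for $g$ give its value there within $2^{-p'}$, in $\tilde O(p^2)$ operations. For $C$ large enough, all these terms have index below $T$.

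If $J'$ is a child of $J$, then $\tau_{J'}$ corresponds to the point $w=(\pm\frac14-4\mathrm i)/6$ of the unit disc. Horner's rule therefore gives $g(\tau_{J'})-g(\tau_J)$ within $3\cdot2^{-p'}$. We add these increments along the path from the root to $I$, which has at most $\kappa$ edges.

The total error is at most $(3\kappa+3)2^{-p'}\le2^{-p}$, and the total cost is $O((\kappa+1)p^2b^\epsilon)$. □
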